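# Agnostic Contextual Bandits with Polylogarithmically Many Least-Squares Fits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner chooses among $K$ actions for $T$ rounds and competes with the best of $N$ policies. Two kinds of oracle-based methods attain the optimal regret. Policy-based methods need no reward model, but make about $\sqrt{KT/\log N}$ calls to a classification oracle. Regression-based methods make only logarithmically many least-squares fits, but need a correctly specified reward model. We show that the advantages can be combined. For every reward distribution, our algorithm has expected regret $O(\sqrt{KT\log(NT)})$ and makes $O(\log(NT)\log^3T)$ weighted least-squares fits over the convex hull of the policy class. We also show that a polynomial dependence on $\log N$ is unavoidable. For some classes with $\log N=O(Q^3\log^2T)$, every algorithm that makes $Q$ fits has regret at least $T^{2/3}/\mathrm{poly}(Q,\log T)$. These results count oracle calls and do not bound the time needed for one fit.

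## 1 Introduction

Learning a decision rule while using it is the subject of contextual bandits (Langford and Zhang, 2007). Policy classes are usually too large to enumerate. Algorithms therefore reach them through a supervised learning oracle, and are compared by their regret and their number of oracle calls.

The literature has two main branches. The *policy-based* branch makes no assumption on the rewards and uses cost-sensitive classification (Dudík et al., 2011). To our knowledge, its best call count at optimal regret is still the $\widetilde O(\sqrt{KT/\log N})$ of Agarwal et al. (2014). Recent work extends this branch to adversarial losses, with polynomially many calls (Banihashem and Hajiaghayi, 2026). The *regression-based* branch fits the mean reward by least squares (Foster et al., 2018; Foster and Rakhlin, 2020; Qin and Zhang, 2026). There, Simchi-Levi and Xu (2022) need only $O(\log T)$ fits, or $O(\log\log T)$ when $T$ is known. They attribute this exponential saving to *realizability*, the assumption that the model contains the true mean reward.

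This leaves open whether optimal regret is possible with polylogarithmically many least-squares fits and no realizability. We show that it is, if one fits randomized policies in place of rewards. Each of our fits keeps the linear part of its objective exact and subsamples the quadratic part. A sampled point can only discourage the fit from exploring that point. Overfitting therefore cannot make a policy look better explored than it is, and the sample can be very sparse.

**Contributions.**

1. **Upper bound.** We obtain expected regret $O(\sqrt{KT\log(NT)})$ with
$$O\Big(1+\min\Big\{\log(NT)\log^3T,\ \big(KT/\log(NT)\big)^{1/4}\Big\}\Big)$$
fits (Theorem 4.4). The first bound is free of $K$. The second is about the square root of the previous count, whatever the size of the class.
2. **Lower bound.** With fewer than order $(\log N/\log^2T)^{1/3}$ fits, the regret can be $T^{2/3}$ up to factors polynomial in $\log(NT)$ (Theorem 5.2). In contrast to the realizable case, $\mathrm{polylog}(T)$ fits cannot suffice for all classes.

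## 2 Setup

**Observations.** The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^K$ are i.i.d. from an unknown distribution. In round $t$ the learner sees $x_t$, chooses $a_t\in[K]$, and observes $r_t(a_t)$.

**Policy.** Let $\Pi$ be a class of at most $N$ maps $\pi:\mathcal X\to[K]$. We write $\pi(a\mid x)=\mathbf 1\{\pi(x)=a\}$ and let $\mathcal P$ be the convex hull of these functions.

**Welfare.** The welfare of a randomized policy $p$ is $W(p)=E\sum_ap(a\mid x)r(a)$. Fix a maximizer $\pi^*$ of $W$ over $\Pi$. It also maximizes $W$ over $\mathcal P$.

**Goal and regret.** Let $q_t(\cdot\mid x)$ be the law of $a_t$ given the past and $x_t=x$. The regret is $\sum_{t\le T}\big(W(\pi^*)-W(q_t)\big)$.

**Oracle.** The learner knows $K$, $T$ and $N$. It reaches $\Pi$ only through the weighted least-squares oracle of Foster et al. (2018), applied to $\mathcal P$. Given examples $(x_i,a_i)$ with weights $w_i\ge0$ and labels $y_i\in\mathbb R$, the oracle returns an element of
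$$\arg\min_{p\in\mathcal P}\sum_iw_i\big(p(a_i\mid x_i)-y_i\big)^2 .$$
One call is a *fit*.

### Notation and assumptions

We assume $K,N,T\ge2$ and $\delta\in(0,1/2]$, and put $\ell=\log(8NT/\delta)$. The letter $C$ denotes absolute constants that may change between occurrences. Nothing further is assumed about the rewards.

## 3 Recap of the policy-based and regression-based approaches

### 3.1 Policy-based approach

Agarwal et al. (2014) seek a mixture of policies that has small estimated regret and gives enough probability to the actions of every promising policy. Their Theorem 4 shows that such a mixture may need $\widetilde\Omega(\sqrt{KT/\log N})$ components. A classification oracle returns one component per call.

We measure exploration in the same way, but only for $\pi^*$:
$$V(q,\mu)=E\Big[\frac1{q(\pi^*(x)\mid x)+\mu}\Big].$$
Controlling one policy suffices because we use the implicit-exploration estimator (Kocák et al., 2014; Neu, 2015), as Gabbianelli et al. (2024) do in offline learning.

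### 3.2 Regression-based approach

These methods fit the mean reward and choose each action with probability decreasing in its estimated gap. If the model has error $\varepsilon$, their regret bounds acquire a term proportional to $\varepsilon T$ (Foster et al., 2020; Krishnamurthy et al., 2021).

Least squares has another use. Kato (2025) observed that empirical welfare maximization with a quadratic penalty is a least-squares problem over the policy class. We need the weighted form of this identity: for $w_i>0$,
$$\arg\max_{p\in\mathcal P}\sum_i\big(c_ip_i-w_ip_i^2\big)=\arg\min_{p\in\mathcal P}\sum_iw_i\Big(p_i-\frac{c_i}{2w_i}\Big)^2,\tag{1}$$
where $p_i=p(a_i\mid x_i)$. Letting the weights tend to zero shows that our oracle can simulate a classification oracle to any accuracy. It can also return a mixture with many components.

## 4 Optimal regret with few fits

### 4.1 Algorithm

**Epochs.** Epoch $m=0,1,\dots$ has length $n_m=4^m\lceil K\ell\rceil$ and parameter $\mu_m=2^{-m}/K$. Throughout it we play one policy $q^{(m)}\in\mathcal P$. The policy $q^{(0)}$ is the output of an arbitrary fit.

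Consider a completed epoch and drop the index $m$. Then
$$\ell/(n\mu^2)\le K,\qquad K\le1/\mu\le n\le T.\tag{2}$$
A *cell* $i=(t,a)$ is a round of the epoch together with an action. Write $p_i=p(a\mid x_t)$, $\ \nu\cdot p=\sum_i\nu_ip_i$, and $\|p\|^2=n^{-1}\sum_ip_i^2\le1$. Define
$$\widehat W(p)=\frac1n\sum_t\frac{p(a_t\mid x_t)\,r_t(a_t)}{q(a_t\mid x_t)+\mu},\qquad b(p)=\frac{\max_{\mathcal P}\widehat W-\widehat W(p)}{400\mu}.$$
The maximum is an additive constant and is never computed. Let $\widehat V$ be the empirical version of $V$ on the contexts of the epoch.

**Update.** The update has parameters $\lambda$ and $J$, and uses $\eta=1/(64J)$.

1. Let $p^0$ minimize $b(p)+\|p\|^2$ over $\mathcal P$. Put $s_i=q_i+p_i^0+\mu$ and $\nu_i^1=1/(ns_i)$.
2. For $j=1,\dots,J$, draw independent counts $k_i^j\sim\mathrm{Poisson}(\lambda\nu_i^j)$. Let $p^j$ maximize over $\mathcal P$
$$F_j(p)=\nu^j\cdot p-b(p)-\|p\|^2-S_j(p),\qquad S_j(p)=\frac\eta\lambda\sum_i\frac{k_i^jp_i^2}{s_i}.$$
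Put $u_i^j=\eta p_i^j/s_i$ and $\nu_i^{j+1}=\nu_i^je^{-u_i^j}$.
3. With $\bar p=J^{-1}\sum_{j=1}^Jp^j$, the next policy is $q^+=\frac14q+\frac14p^0+\frac12\bar p$.

By (1), an update consists of $J+1$ fits. We use two versions.

- The *sampled* version has $\lambda=10A\ell(\log T)/K$ and $J=2\lceil10^5\lambda K\rceil\lceil\log_2(8T/\delta)\rceil$. Since $J\le CA\ell^3$, we can fix an absolute constant $A\ge3$ such that $Je^{-A\ell}\le e^{-\ell}$.
- The *dense* version replaces each count by its mean $\lambda\nu_i^j$, so that $\lambda$ cancels. It has $J=\lceil10^6\mu^{-1/2}\rceil$.

Exponential reweighting is standard in parallel covering algorithms (Luby and Nisan, 1993; Young, 2001). Randomizing only the quadratic term is the idea of the Hessian sketch (Pilanci and Wainwright, 2016), although our sample is generally too sparse to approximate the Hessian.

### 4.2 Empirical guarantee

Let $\psi(u)=u-1+e^{-u}\le u^2/2$. The first lemma shows that the sampled penalty controls wasted exploration, uniformly over $\mathcal P$.

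**Lemma 4.1.** *In step $j$ of the sampled version, conditionally on the past, with probability at least $1-e^{-A\ell}$ we have $S_j(p^0)\le\nu^j\cdot p^0+K$ and*
$$\sum_i\nu_i^js_i\,\psi(\eta p_i/s_i)\le\eta S_j(p)+\eta K\quad\text{for all }p\in\mathcal P.\tag{3}$$

*Proof.* Drop the index $j$. For $z>0$ and a list of $h\ge2$ policies, let $D$ be the set of cells with $s_i\le z$ that are chosen by at least two entries of the list. For each $h$ there are at most $nKN^h$ such nonempty sets. Write $k(D)$ and $\nu(D)$ for sums over $D$. Since $Ee^{-k(D)}\le e^{-\lambda\nu(D)/2}$, a union bound shows that, with probability at least $1-e^{-A\ell}/2$, all these sets satisfy
$$\nu(D)\le\frac2\lambda k(D)+\frac{4Ah\ell}\lambda.\tag{4}$$

Assume (4), and let $p=\sum_\pi\alpha_\pi\pi$. Form a random list containing each $\pi$ a $\mathrm{Poisson}(\eta\alpha_\pi/z)$ number of times, independently. Cell $i$ is chosen at least twice with probability $\varphi(\eta p_i/z)$, where $\varphi(y)=1-(1+y)e^{-y}$. Lists of length below two give $D=\emptyset$, and $E[h\mathbf 1\{h\ge2\}]\le\min\{\eta/z,\eta^2/z^2\}$. Averaging (4) over the list gives
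$$\sum_{i:s_i\le z}\Big(\nu_i-\frac{2k_i}\lambda\Big)\varphi(\eta p_i/z)\le\frac{4A\ell}\lambda\min\Big\{\frac\eta z,\frac{\eta^2}{z^2}\Big\}.$$
Because $(\psi(y)/y)'=\varphi(y)/y^2$, we have $\int_s^\infty\varphi(w/z)\,dz=s\psi(w/s)$. Integrating over $z\ge\mu$ and using (2),
$$\sum_i\Big(\nu_i-\frac{2k_i}\lambda\Big)s_i\psi(\eta p_i/s_i)\le\frac{4A\ell}\lambda\,\eta(1+\log T)\le\eta K.$$
Now $\psi(u)\le u^2/2$ gives (3).

Finally, $p_i^0\le s_i$ implies $S(p^0)\le(\eta/\lambda)\,k\cdot p^0$. Since $Ee^{k\cdot p^0}\le e^{2\lambda\nu\cdot p^0}$, we have $k\cdot p^0\le2\lambda\nu\cdot p^0+2A\ell$ except with probability $e^{-2A\ell}$. This gives the first claim. ∎

We now show that an update explores $\pi^*$ at small estimated cost.

**Theorem 4.2.** *Condition on the data of the epoch and suppose that $\widehat V(q,\mu)\le25000K$. In either version, with probability at least $1-\delta/(4T)$,*
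$$b(p^0)\le1,\qquad b(\bar p)\le67K,\qquad\widehat V(q^+,\mu/2)\le\tfrac1{32}\widehat V(q,\mu)+11b(\pi^*)+1485K.$$

*Proof.* Comparing $p^0$ with a maximizer of $\widehat W$ gives $b(p^0)\le1$. The main task is to prove
$$\nu^{J+1}\cdot\pi^*\le b(\pi^*)+135K.\tag{5}$$
The sequence $\nu^j\cdot\pi^*$ is nonincreasing and starts at no more than $\widehat V(q,\mu)$. We treat the sampled version first.

*Total cost.* Lemma 4.1 holds in all steps except with probability $e^{-\ell}\le\delta/(8T)$. On that event, $F_j(p^j)\ge F_j(p^0)\ge-K-2\ge-2K$. The potential $\Phi_j=\sum_i\nu_i^js_i$ is nonnegative and $\Phi_1=K$. By (3),
$$\frac{\Phi_j-\Phi_{j+1}}\eta=\nu^j\cdot p^j-\frac1\eta\sum_i\nu_i^js_i\psi(u_i^j)\ge F_j(p^j)+b(p^j)-K.$$
Summing over $j$,
$$\sum_j\big[(F_j(p^j)+2K)+b(p^j)\big]\le K/\eta+3KJ=67KJ.$$
Both parts of each summand are nonnegative. Hence $b(\bar p)\le67K$, and at least $J/2$ steps have $F_j(p^j)\le132K$.

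*Optimality.* The first-order condition at $p^j$ in the direction of $\pi^*$ reads
$$\nu^j\cdot\pi^*-b(\pi^*)-\frac2n\,p^j\cdot\pi^*-\frac2\lambda\sum_ik_i^ju_i^j\pi_i^*\le\nu^j\cdot p^j-b(p^j)-2\|p^j\|^2-2S_j(p^j).$$
The right side is at most $F_j(p^j)$. Call step $j$ *blocked* if $F_j(p^j)\le132K$ and $\nu^j\cdot\pi^*>b(\pi^*)+135K$. A blocked step thus satisfies
$$\sum_ik_i^ju_i^j\pi_i^*\ge\lambda K.\tag{6}$$
Since $\lambda K\ge1$ and each $k_i^j\pi_i^*$ is an integer, it also satisfies $\sum_ik_i^j\pi_i^*\min\{u_i^j,1\}\ge1$.

*From sampled cells to all cells.* Condition on the earlier steps. By strict concavity, $u^j$ is a function $u(k)$ of the count vector $k$. Raising $k_i$ by one subtracts a positive multiple of $p_i^2$ from $F_j$. Adding the optimality inequalities of the two maximizers shows that $u_i(k+e_i)\le u_i(k)$. The Poisson identity $E[k_if(k)]=\lambda\nu_i^jE[f(k+e_i)]$ then gives
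$$E\big[k_i\min\{u_i,1\}\big]\le\lambda\nu_i^j\,E\big[\min\{u_i,1\}\big].$$
Using $\min\{u,1\}\le2(1-e^{-u})$, we obtain
$$P(\text{step }j\text{ is blocked}\mid\text{past})\le2\lambda\,E\big[\nu^j\cdot\pi^*-\nu^{j+1}\cdot\pi^*\mid\text{past}\big].$$
The right side telescopes. Given any history, the expected number of further blocked steps is at most $50000\lambda K$. Apply Markov's inequality afresh after every $\lceil10^5\lambda K\rceil$ blocked steps. The probability of $J/2$ or more blocked steps is then at most $\delta/(8T)$. Outside the two exceptional events, some step with $F_j(p^j)\le132K$ is not blocked, and (5) follows.

*Dense version.* Here $S_j(p^0)\le\nu^j\cdot p^0$. Also, (3) holds with right side $\eta S_j(p)/2$. The potential argument therefore gives
$$\sum_j\big[(F_j(p^j)+2K)+b(p^j)+S_j(p^j)/2\big]\le66KJ.$$
So $b(\bar p)\le66K$, and at least $J/2$ steps have $F_j(p^j)\le132K$ and $S_j(p^j)\le264K$.

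Suppose that (5) fails. Then all these steps are blocked. In each of them, $\sum_i\nu_i^j(u_i^j)^2\le\eta S_j(p^j)/\mu\le5K/(J\mu)$. Put $\Delta_j=\sum_i\nu_i^j\pi_i^*\min\{u_i^j,1\}$. Split (6) according to whether $u_i^j\le1$ and apply Cauchy–Schwarz:
$$K\le\Delta_j+\sqrt{5K\Delta_j/(J\mu)}.$$
Hence $\Delta_j\ge K\min\{1/2,J\mu/20\}$. Each such step lowers $\nu^j\cdot\pi^*$ by at least $\Delta_j/2$. The total decrease exceeds $25000K$, a contradiction.

*Conclusion.* Let $U_i=\sum_ju_i^j=\bar p_i/(64s_i)$. Then $q_i^++\mu/2\ge s_i(1/4+32U_i)$. Treating $U_i\ge1$ and $U_i<1$ separately,
$$\frac1{q_i^++\mu/2}\le\frac1{32s_i}+\frac{11e^{-U_i}}{s_i}.$$
Multiply by $\pi_i^*/n$, sum over the cells, and use (5). ∎

### 4.3 Population guarantee

The next lemma uses standard arguments. Part (a) is the implicit-exploration bound. Part (b) uses the sparsification argument of Dudík et al. (2011).

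**Lemma 4.3.** *Condition on the earlier epochs and write $V=V(q,\mu)$. With probability at least $1-(N+3)e^{-\ell}$, the following hold for all $p\in\mathcal P$:*

*(a) $\widehat W(p)\le W(p)+K\mu$ and $\widehat W(\pi^*)\ge W(\pi^*)-2\mu V-K\mu$;*

*(b) $\widehat V(q,\mu)\le2V+K$ and $V(p,\mu/2)\le4\widehat V(p,\mu/2)+16K$.*

*Proof.* (a) Let $X\in[0,1/\mu]$ be one summand of $\widehat W(\pi)$. For $y\ge0$ we have $y/(y+\mu)+\mu y/(y+\mu)^2\le1$. Hence
$$Ee^{\mu X}\le1+\mu EX+\mu^2EX^2\le e^{\mu W(\pi)}.$$
For $\pi=\pi^*$, we have $EX\ge W(\pi^*)-\mu V$ and $EX^2\le V$. Hence $Ee^{-\mu X}\le e^{-\mu W(\pi^*)+2\mu^2V}$. Chernoff's method, (2), a union bound over $\Pi$, and linearity give (a).

(b) For $X\in[0,1]$, we have $Ee^X\le e^{2EX}$ and $Ee^{-X}\le e^{-EX/2}$. The first inequality gives $\widehat V(q,\mu)\le2V+\ell/(n\mu)\le2V+K$ except with probability $e^{-\ell}$.

Put $h=2/\mu$, an integer. By the second inequality, except with probability $e^{-\ell}$, every average $\tilde p$ of $h$ policies satisfies
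$$V(\tilde p,1/h)\le2\widehat V(\tilde p,1/h)+4h^2\ell/n\le2\widehat V(\tilde p,1/h)+16K.$$
Draw the $h$ policies independently from the mixture $p$. For $B\sim\mathrm{Binomial}(h,y)$, Jensen's inequality and $E(B+1)^{-1}\le\min\{1,1/(hy)\}$ give
$$\frac1{y+1/h}\le E\frac h{B+1}\le\frac2{y+1/h}.$$
Averaging over $\tilde p$ proves (b). ∎

**Theorem 4.4.** *For every $\Pi$ and every distribution, either version has regret at most $C\sqrt{KT\ell}$ with probability at least $1-\delta$. The sampled version makes $O(\ell\log^2T\log(T/\delta))$ fits. The dense version makes $O(1+(KT/\ell)^{1/4})$ fits.*

Taking $\delta=1/T$ gives the expected-regret bounds stated in Section 1.

*Proof.* The case $T\le n_0$ is trivial. Otherwise there are at most $T$ updates. With probability at least $1-\delta$, Lemma 4.3 holds in each of them, and Theorem 4.2 holds whenever its hypothesis does.

Put $V_m=V(q^{(m)},\mu_m)$, so that $V_0\le K$. Suppose that $V_m\le12000K$. Lemma 4.3(b) verifies the hypothesis of Theorem 4.2, and Lemma 4.3(a) gives $b(\pi^*)\le(2V_m+2K)/400$. Therefore
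$$V_{m+1}\le4\Big[\frac{2V_m+K}{32}+\frac{11(2V_m+2K)}{400}+1485K\Big]+16K\le\frac{V_m}2+6000K.$$
Thus $V_m\le12000K$ in every epoch.

Lemma 4.3(a) also gives $W(\pi^*)-W(p)\le\mu_m\big(400b(p)+2V_m+2K\big)$ for all $p\in\mathcal P$. Apply this to $p^0$ and $\bar p$. The gaps $R_m=W(\pi^*)-W(q^{(m)})$ then satisfy $R_{m+1}\le R_m/4+C2^{-m}$, so $R_m\le C2^{-m}$.

The last epoch has $2^m\le2\sqrt{T/n_0}$. The regret is therefore at most $\sum_mn_mR_m\le C\sqrt{n_0T}$. Summing $J+1$ over the completed epochs gives the numbers of fits. ∎

## 5 Computational limits

We now show that the dependence on $\log N$ cannot be removed. The construction is a hidden chain that is revealed one link per query, in the tradition of Nemirovski (1994). Oracle lower bounds for full-information online learning appear in Hazan and Koren (2016) and Attias et al. (2026). Notation in this section is local.

### 5.1 A hard policy class

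**Parameters.** Let $T$ be large and $1\le Q\le T^{1/20}$. Take $K=2$ and uniform contexts on $[d]$, where $d=1000T^2$. Identify a policy with the set on which it plays action 2, and write $f(S)=\sum_{x\in S}f(x)$. Put
$$L=\lceil C_1Q\log d\rceil,\qquad\varepsilon=\frac1{C_2Q^3L},\qquad\rho=\frac1{16Q},\qquad\sigma=\varepsilon\rho,$$
$$a_j=3(Q+1-j),\qquad D_j=10QL(Q+1-j).$$
Here $C_1$ and $C_2$ are sufficiently large absolute constants, and the constants $C$ below do not depend on them. In particular, $\varepsilon D_0\le1/10$ and $1/d\le\varepsilon$.

**Labels.** Each context independently receives one label:

- *costly*, with probability $1/2$;
- $A_j$, with probability $\rho$ for each $1\le j\le Q$;
- $B_j$, with probability $\sigma$ for each $1\le j\le Q+1$;
- *blank*, with the remaining probability, which is at least $1/4$.

We also write $A_j$ and $B_j$ for the sets of contexts with these labels.

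**Policies.** For $1\le j\le Q$, the codebook $\mathcal C_j$ contains $\emptyset$. For each positive multiple $\xi\le a_j\varepsilon$ of $1/d$, it also contains $\lfloor e^{a_jL}\rfloor$ independent random subsets of $A_j$, each keeping every point independently with probability $\xi$. Let $\mathcal C_0=\mathcal C_{Q+1}=\{\emptyset\}$.

A policy of *level* $j\in\{0,\dots,Q+1\}$ is a disjoint union
$$B_1\cup\dots\cup B_j\cup\Gamma\cup E,\qquad\Gamma\in\mathcal C_j,\quad E\subseteq[d],\quad|E|\le D_j.$$
We call the points of $E$ *extras*. Let $\Pi_j$ contain the policies of level at most $j$, and let $\Pi=\Pi_{Q+1}$. Then $\log|\Pi|=O(Q^3\log^2T)$.

All level-$j$ policies share $B_j$, so the quadratic term limits their total weight in a fit. The next result shows that they then remain preferable to every later policy.

### 5.2 One level per fit

Writing $p(x)=p(2\mid x)$, every fit maximizes
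$$\sum_x\big(c(x)p(x)-w(x)p(x)^2/2\big)\tag{7}$$
for some $c$ and some $w\ge0$.

**Theorem 5.1.** *Fix $1\le j\le Q$. Condition on the costly set and on $(A_k,B_k,\mathcal C_k)_{k<j}$, and fix $(c,w)$. With probability at least $1-1/d$, every maximizer of (7) over $\operatorname{conv}\Pi_j$ is a maximizer over $\operatorname{conv}\Pi$.*

*Proof.* Let $U$ be the set of contexts whose labels remain undetermined. Write $A=A_j$, $B=B_j$, $a=a_j\le3Q$ and $U'=U\setminus(A\cup B)$. The labels on $U$ are i.i.d. Each $A_k$ with $k\ge j$ has conditional probability $\rho'\le4\rho$, each $B_k$ has $\sigma'=\varepsilon\rho'$, and $U'$ has at least $1/2$.

A *current core* is a set $B\cup\Gamma$ with $\Gamma\in\mathcal C_j$. A *later core* is a set $B_{j+1}\cup\dots\cup B_k\cup\Gamma$ with $k>j$ and $\Gamma\in\mathcal C_k$. Each core contains the points of $U$ independently, with a common probability.

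- There are at most $2de^{aL}$ current cores, each with probability at most $(a+1)\sigma'$.
- There are at most $4Qde^{(a-3)L}$ later cores, each with probability at most $(a-2)\sigma'$.

*Step 1: a benchmark value.* For $\tau>0$, let $v_\tau$ be $c/\tau$ clipped to $[-d,1]$ and rounded up to a multiple of $1/d$. Each coordinate is monotone in $\tau$, so there are at most $d^4$ distinct vectors $v=v_\tau$. For each of them, put
$$\phi(\theta)=\sum_{U}(e^{\theta v}-1),\qquad t=\min_{u\ge1}\ \max_{0\le s\le\sigma'}\ u\big(L+s\phi(1/u)\big).$$
The objective is convex in $u$ and linear in $s$, and its maximum over $s$ is coercive. It therefore has a saddle point $(1/\theta,s)$.

Let $f(z)=ze^z-e^z+1$. For $z\le1$ we have $0\le f(z)\le1$ and $z^2e^z\le Cf(z)$. The derivative in $u$ at the saddle point is $L-s\sum_Uf(\theta v)$. It is nonnegative, and it vanishes unless $\theta=1$. It follows that
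$$\theta t=L+\sigma'\phi(\theta)_+,\qquad s\sum_Uf(\theta v)\le L,\qquad s\sum_Uve^{\theta v}\ge t-L.\tag{8}$$
In particular, $t\ge L/\theta\ge L$. Put $\xi_0=(a-1)s/\rho'\le(a-1)\varepsilon$.

*Step 2: a good event.* Let $\mathcal H$ be the family of subsets of $U$ cut out by two half-planes in the coordinates $(c(x),w(x))$. It has $O(d^4)$ members. With probability at least $1-1/d$, the following hold for all $H\in\mathcal H$, all cores $S$, and all $v$.

(i) We have
$$|H|\le4|H\cap U'|+C\log d,\qquad\sigma'|H|\le2|H\cap B|+C\log d,$$
$$|H\cap A|\le2\rho'|H|+C\log d,\qquad|H\cap S|\le8Q\sigma'|H|+4QL.$$

(ii) Current cores have $v(S)\le(a+1)t$, and later cores have $v(S)\le(a-2)t$.

(iii) We have
$$\xi_0\sum_Af(\theta v)\le(a-1)L+C\log d,\qquad\xi_0\sum_Ave^{\theta v}\ge(a-1)(t-L)-\frac{C\log d}\theta.$$

(iv) The codebook $\mathcal C_j$ meets every half-space of $\{0,1\}^A$ that has probability at least $\frac12e^{-(a-1/2)L}$ under one of its sampling distributions.

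Part (i) follows from Chernoff and union bounds. For (ii), a core with probability at most $a'\sigma'$ satisfies $Ee^{\theta v(S)}\le e^{a'\sigma'\phi(\theta)_+}$. By (8), $P(v(S)>a't)\le e^{-a'L}$, which pays for the union bound.

For (iii), multiply the second sum by $\theta$ and apply Bernstein's inequality with (8). The summands are bounded by one, and the variances are at most $C\xi_0QL\le C$. Part (iv) is the usual $\varepsilon$-net argument. There are at most $2^{d^2+1}$ half-spaces of the cube, and each relevant one is missed with probability at most $\exp(-e^{L/2}/4)$.

The rest of the proof is deterministic on this event.

*Step 3: the residual.* Let $p$ be a maximizer over $\operatorname{conv}\Pi_j$, and put $r=c-wp$. Write $p$ as a mixture, with a fixed representation of each component. Every component maximizes $r(\cdot)$ over $\Pi_j$. By concavity, it suffices to show that no policy of a later level has larger $r$-value.

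Let $\tau$ be the $(D_0+1)$-st largest value of $r_+$ on $U'$, or zero if $|U'|\le D_0$. Put $\bar c=\min\{c,\tau\}$. An extra can be dropped or exchanged, and a component contains at most $D_0$ points of $U'$. Hence every extra of a component has $r\ge\tau$.

Let $\beta$ be the total weight of the components that have an extra with $r=\tau$. By exchange, these components contain every point with $r>\tau$. The set
$$Z=\{x\in U:c(x)-\beta w(x)>\tau\}\in\mathcal H$$
therefore contains $U\cap\{r>\tau\}$. Conversely, a point of $U'$ with $r\le\tau$ has $p\le\beta$, so it lies outside $Z$. Thus $|Z\cap U'|\le D_0$. By (i), $|Z|\le5D_0$, and
$$\text{every core has at most }5QL\text{ points with }r>\tau.\tag{9}$$

Consider a later policy $\pi'=B_1\cup\dots\cup B_j\cup S'\cup E'$, where $S'$ is a later core and $|E'|\le D_j-10QL$. If $\tau=0$, keep only the points of $S'$ with $r>0$ and treat them as extras. By (9), this gives a level-$j$ policy at least as good as $\pi'$.

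Now let $\tau>0$ and $v=v_\tau$. Let $E$ consist of $E'$, the points of $S'$ with $r>\tau$, and $5QL$ further points of $U'$ with $r\ge\tau$. Then $|E|\le D_j$. Since $\min\{r,\tau\}\le\bar c\le\tau v$, part (ii) gives
$$r(S')+r(E')\le r(E)+\tau\big[(a-2)t-5QL\big].$$
It remains to find $\Gamma\in\mathcal C_j$ with
$$r(\Gamma\setminus E)\ge\tau\big[(a-2)t-5QL\big].\tag{10}$$
We may assume that the right side is positive, because $\emptyset\in\mathcal C_j$.

*Step 4: the effect of the quadratic term on $A$.* Let $\alpha$ be the total weight of the level-$j$ components, and put
$$y=\bar c-\min\{c-\alpha w,\tau\}\ge0,\qquad Y=4Qt\tau.$$
We claim that $y(B)\le Y$. This is clear if $\alpha=0$. Otherwise take a level-$j$ component with current core $S$. By (9), deleting the points of $S$ with $r\le\tau$ leaves a policy of level $j-1$. Optimality therefore gives $\sum_S\min\{r,\tau\}\ge0$. As $p\ge\alpha$ on $B$, we get $y(B)\le\bar c(S)$, which is at most $Y$ by (ii).

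For $u\ge0$, the set
$$H_u=U\cap\{y>u\}=U\cap\{\alpha w>u\}\cap\{\tau-c+\alpha w>u\}$$
belongs to $\mathcal H$. The set $H_Y$ misses $B$, so (i) gives $|H_Y\cap A|\le C(\log d)/\varepsilon$. For every $\Gamma\in\mathcal C_j$, part (i) also gives
$$y(\Gamma\setminus H_Y)\le\int_0^Y|H_u\cap\Gamma|\,du\le16Q\,y(B)+CQLY\le CQLY.$$

For $x\in A$, let $\alpha(x)\le\alpha$ be the weight of the level-$j$ components whose codeword contains $x$. Put $z(x)=y(x)\alpha(x)/\alpha$, with $z=0$ if $\alpha=0$. Either $r(x)\ge\tau$, or $x$ is never an extra and $p(x)=\alpha(x)$. In both cases $r(x)\ge\min\{c(x)-\alpha(x)w(x),\tau\}$. This minimum is concave in $\alpha(x)$. Together with the previous display averaged over the components, this gives
$$r\ge\bar c-z\ \text{ on }A,\qquad z(A\setminus H_Y)\le CQ^2Lt\tau.\tag{11}$$

*Step 5: a good codeword.* Let $A^\circ=A\setminus(H_Y\cup E)$. Choose a codebook density $\xi\in[\xi_0,\xi_0+1/d]$. Then $\xi|A\setminus A^\circ|\le CQ\log d$. Draw a set $R$ by including each $x\in A$ independently with probability
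$$g(x)=\xi_0e^{\theta v(x)}\mathbf 1\{x\in A^\circ\}\le e\xi.$$

We compare the law of $R$ with the sampling distribution of density $\xi$. For $g\le e\xi$ and small $\xi$, the Bernoulli divergence satisfies
$$\mathrm{kl}(g\|\xi)\le(1+C\xi)\big(g\log(g/\xi)-g+\xi\big).$$
By (iii), the total divergence is at most $(a-1)L+CQ\log d$. Each coordinate's likelihood ratio is at most $e$, so the variance of the log-likelihood ratio is at most $C$ times this divergence. Also, by (iii), $Ev(R)\ge(a-1)(t-L)-CQ(\log d)/\theta$ and $\operatorname{Var}v(R)\le CQL/\theta^2$.

Recall that $1/\theta\le t/L$. For large $C_1$, Chebyshev's inequality shows that each of the events
$$\text{log-likelihood ratio}\le(a-\tfrac12)L,\qquad v(R)\ge(a-\tfrac32)t-3QL$$
has probability at least $7/8$. By (11), $Ez(R)\le Ct\tau/C_2$. For large $C_2$, the event $z(R)\le t\tau/2$ also has probability at least $7/8$.

On these three events $v(R)\ge0$, so $R$ contains no point with $v=-d$. Hence $\bar c(R)\ge\tau(v(R)-1)$, and (11) shows that $R$ satisfies (10). By change of measure, the half-space (10) has probability at least $\frac12e^{-(a-1/2)L}$ at density $\xi$. Part (iv) supplies $\Gamma$. ∎

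### 5.3 Regret lower bound

**Theorem 5.2.** *There are absolute constants $c_0,C_0,T_0>0$ with the following property. Let $T\ge T_0$ and $1\le Q\le T^{1/20}$. For every randomized algorithm that makes at most $Q$ fits, there are a two-action instance with $\log|\Pi|\le C_0Q^3\log^2T$ and an exact oracle for which the expected regret is at least*
$$c_0\,T^{2/3}\big/(Q^5\log T)^{1/3}.$$

*Proof.* Use the random class of Section 5.1. Action 1 always pays $1/2$. In the *null* model, action 2 pays $0$ on costly contexts and is Bernoulli$(1/2)$ elsewhere. The *alternative* raises its mean on $B_{Q+1}$ to $1/2+\Delta$, where $\Delta=\sigma^{-2/3}T^{-1/3}$. For large $T$ we have $\Delta\le1/8$. In both models, $\Pi$ contains a pointwise optimal policy.

The oracle finds the smallest $k$ for which $\operatorname{conv}\Pi_k$ contains an optimum. It returns one by a fixed rule that uses only the query and $\Pi_k$.

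Put $\bar R=\sigma^{1/3}T^{2/3}/256$. Suppose that the expected regret, averaged over the class, is at most $\bar R$ in both models. Let $M$ and $M'$ count the plays of action 2 on $B_{Q+1}$ and on costly contexts. Under the null, $EM'\le2\bar R$.

Still under the null, consider a truncated run in which call $j$ is answered by the same oracle for the class $\Pi_j$. The rewards depend on the labels only through the costly set. Theorem 5.1 therefore applies to each call, conditionally on the contexts, the rewards and the learner's randomness. The truncated and real runs agree except with probability $Q/d$.

In the truncated run, consider a context that has not been drawn before and lies outside $\bigcup_{j\le Q}(A_j\cup B_j)$. Given all that the learner sees, the odds of $B_{Q+1}$ against costly are $\sigma:1/2$. Repeated contexts contribute at most $T^2/d$ rounds in expectation. Returning to the real run,
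$$EM\le2\sigma\,EM'+(T^2+2TQ)/d\le4\sigma\bar R+1.$$

The number of rounds with $x_t\in B_{Q+1}$ has mean $\sigma T$ and variance at most $2\sigma T$, and $\sigma T$ is large. By the Chebyshev and Markov inequalities, with null probability at least $3/4$, action 1 is played on $B_{Q+1}$ at least $\sigma T/4$ times.

The class and the oracle are the same in both models. The divergence from the null to the alternative, for the joint law of the class and the history, is therefore at most
$$4\Delta^2EM\le1/16+4\Delta^2\le1/8.$$
By Pinsker's inequality, the event above has probability at least $1/2$ under the alternative. The regret there is at least $\Delta\sigma T/8>\bar R$, a contradiction.

Some realization of the class thus has regret above $\bar R$ in one of the two models. Since $\sigma$ is of order $1/(Q^5\log T)$, the theorem follows. ∎

For these classes, Theorem 4.4 attains regret $O(Q^{3/2}\sqrt T\log T)$. The lower bound exceeds this by a power of $T$ throughout the stated range of $Q$.

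## 6 Conclusion

A least-squares oracle over the convex hull of the policy class gives optimal regret with a number of calls polylogarithmic in the horizon, and no reward model is needed. When $T$ is at least a fixed power of $\log N$, the number of fits required lies between $(\log N)^{1/3}$ and $\log N$, up to powers of $\log T$. We have not determined the exponent between these bounds.

Our oracle is stronger than a classification oracle, so Theorem 4.4 does not lower the number of classification calls. Each fit is a convex problem with at most $KT$ examples, but it can be hard when optimization over $\Pi$ is hard.
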